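\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{\textbf{How Many Weights Does Net-Trim Remove?\\ An $N^2/P$ Law for Convex Pruning}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Net-Trim prunes a trained ReLU layer by $\ell_1$ minimization, allowing a relative error $\epsilon$ on the active samples and keeping the inactive samples inactive. Its sparsity guarantees assume that the layer has an exactly sparse representation. We determine what it does to a dense layer. For a neuron with $N$ Gaussian weights and $P\gg N$ Gaussian samples, Net-Trim removes $(c+o(1))N^2/P$ weights as long as $P\ll N^2$. Here $c=2\pi\sqrt{2/(3\pi-6)}\approx4.80$ for every tolerance $N/P\ll\epsilon<1$. When $P$ is of order $N^2$ the count is asymptotically Poisson, and beyond that nothing is removed. The same law holds, with another constant, when an intercept is retrained. Changing the objective does not cure the problem: without an intercept, the sparsest feasible point has about $2\pi^{1/3}N^{5/3}P^{-2/3}$ zeros. In contrast, a larger convex constraint set with the same consistency guarantee removes a fixed fraction of the weights however large $P$ is. The main tool is a Poisson limit theorem for the number of zeros of the $\ell_1$ minimizer over a small, randomly rotated convex body.
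\end{abstract}

\section{Introduction}

A trained neural network can often lose many of its connections with little change in its response. Layer-wise pruning methods look for these connections by passing samples through the network and fitting sparser weights to the recorded input and output of each layer. The Net-Trim algorithm of Aghasi, Abdi, Nguyen and Romberg \cite{nettrim} makes this fit a convex program for rectified linear units (ReLU). It bounds the squared error on the samples where a neuron fires, and forbids the neuron to fire on the others.

The theory of Net-Trim shows that the retrained network stays close to the original, and that exactly sparse weights are recovered once there are enough samples. The algorithm is meant, however, for dense weights and a positive tolerance. In this paper we ask how many weights it removes in that case.

There is a hint in Table 3 of \cite{nettrim}. As the sample size grows from 200 to 1000, the fraction of first-layer weights that survive grows from $0.19$ to $0.57$. Some growth is expected, since the layer is ceasing to be underdetermined. By analogy with the Lasso, one would expect the fraction to settle at a level set by the tolerance. We show that for Gaussian data it tends to one, and we find the exact rate. The inactive samples fix the direction of the weight vector so precisely that almost the entire tolerance is spent on multiplying the weights by $1-\epsilon$.

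\subsection{Previous Work}

For zero tolerance, \cite{nettrim} proves that an $s$-sparse neuron is recovered from $O(s\log N)$ Gaussian samples. Aghasi, Abdi and Romberg \cite{fast} improve this to $O(s\log(N/s))$ and allow non-degenerate subgaussian inputs at any layer. Pitas, Davies and Vandergheynst \cite{pitas} treat the underlying non-convex problem by difference-of-convex programming. For dense isotropic weights, which is our model, Koyuncu \cite{koyuncu} analyzes magnitude pruning, a rule that uses no samples. We know of no earlier count of the weights that Net-Trim removes from a dense layer.

It is classical that sign constraints from $P$ samples determine a direction to within about $N/P$, up to logarithms \cite{blumer,lybrand}. The sharp constant was computed by the replica method in \cite{engel}. This explains why the retrained vector points in nearly the original direction, but it does not determine its support. To describe the constraint set we use Gordon's comparison inequality and its convex version \cite{gordon,toh}. Such comparisons give the support size of the Lasso up to an error $o(N)$ \cite{mm}. Our count is itself $o(N)$, and may be bounded, so it needs another argument. That argument starts from a Kac--Rice computation \cite{aw}, in the spirit of Firey's formulas for randomly touching convex bodies \cite{firey}.

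The loss in Section \ref{repairsec} is the matching loss of Auer, Herbster and Warmuth \cite{ahw}, which has been used for layer-wise training in \cite{locoprop}. Our contribution there is the comparison with Net-Trim and the count of removed weights.

\subsection{Summary of the Technical Contributions}

For a dense Gaussian neuron without intercept, a fixed $\epsilon\in(0,1)$ and $P\gg N$, we obtain the following asymptotics.
\begin{center}
\begin{tabular}{l|c|c}
 & Weights removed & None removed when\\ \hline
Net-Trim (Theorem \ref{main}) & $4.80\ldots\,N^2/P$ & $P\gg N^2$\\
Its sparsest feasible point (Theorem \ref{sparsest}) & $2\pi^{1/3}N^{5/3}/P^{2/3}$ & $P\gg N^{5/2}$\\
Matching-loss program (Theorem \ref{repair}) & a fixed fraction of $N$ & never
\end{tabular}
\end{center}
Theorem \ref{main} also gives the limiting distribution in the critical window $P\asymp N^2$, and covers neurons with an intercept. Proposition \ref{general} shows that the eventual loss of all pruning occurs for every input law with full support and finite second moments, and gives a sufficient condition for it at hidden layers.

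The central step is Theorem \ref{poisson}, which does not refer to neural networks. It counts the zeros of the $\ell_1$ minimizer over a small, randomly rotated convex body in terms of one derivative of the averaged support function. The body need not be smooth, and it may shrink at any rate.

\subsection{Notations and Organization of the Paper}

Section \ref{modelsec} describes the model and Section \ref{countsec} states the results on Net-Trim. Section \ref{convexsec} presents the two geometric tools, and Section \ref{repairsec} the modified program. Section \ref{concsec} discusses the scope of the results. The proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm and $x^+=\max(x,0)$ componentwise. The restriction of a vector $u$ to an index set $A$ is $u_A$, and $X_\Omega$ consists of the columns of $X$ indexed by $\Omega$. The letters $g,g_1,g_2,\dots$ denote independent standard normal variables. Limits of random quantities, including $o(1)$ and $O(1)$ terms, are in probability unless stated otherwise. ``With high probability'' means with probability tending to one. Throughout,
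\[
\delta=N/P,\qquad r_0=\sqrt{\pi/2-1}.
\]

\section{Layer Model}\label{modelsec}

Let $X=[x_1,\dots,x_P]\in\R^{N\times P}$ be the layer input. A neuron with weights $w$ and intercept $\beta_0$ has response $y=(X^\top w+\beta_0\one)^+$ and active set $\Omega=\{p:y_p>0\}$. For a relative tolerance $\epsilon\in(0,1)$, Net-Trim solves
\begin{equation}\label{nt}
\min\ \|u\|_1\quad s.t.\quad
\|X_\Omega^\top u+\beta\one-y_\Omega\|\le\epsilon\|y\|,\qquad
X_{\Omega^c}^\top u+\beta\one\preceq0 .
\end{equation}
In the \emph{plain model}, $\beta=\beta_0=0$. This is the program of \cite{nettrim} with one neuron per cluster, as used in its MNIST experiments. In the \emph{intercept model}, $\beta_0$ is any fixed real number and $\beta$ is a free, unpenalized variable. We denote the optimal weights by $\hat u$, and the number of zero entries of $\hat u$ by $Z$.

\begin{definition}
In the Gaussian regime, $X$ has i.i.d.\ standard normal entries, $w$ is uniform on the unit sphere and independent of $X$, and
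\[
N\to\infty,\qquad \delta\to0,\qquad \epsilon/\delta\to\infty .
\]
\end{definition}
The tolerance may be fixed, tend to zero or tend to one. In the plain model the scale of $w$ is irrelevant, so $w$ may equally have i.i.d.\ centered normal entries.

\section{Counting the Removed Weights}\label{countsec}

\subsection{The Net-Trim Solution}

The constant in the main theorem comes from a convex program in three variables. Set
\[
J(\rho,b)=\frac{e^{-\beta_0^2/2}}{3\sqrt{2\pi}}\;\E\big((\rho g-b)^+\big)^3,\qquad
\mu=\frac{\E(g+\beta_0)^+}{\E\big((g+\beta_0)^+\big)^2},
\]
\[
\cS=\Big\{(t,\sigma,b):\ J\big(\sqrt{t^2+\sigma^2},\,b\big)^{1/2}\le\sigma\Big\}.
\]
In the plain model the variable $b$ is restricted to $0$, here and in the rest of the paper.

\begin{lemma}\label{scalar}
The set $\cS$ is convex, and its part where $r_0t-\mu b\ge0$ is compact. The function $r_0t-\mu b$ has a positive maximum on $\cS$, attained at a unique point, whose first coordinate $t_*$ is positive. In the plain model $t_*=2\pi/\sqrt3$.
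\end{lemma}

\begin{theorem}\label{main}
Consider either model in the Gaussian regime, and let $c=t_*/r_0$. With high probability the solution of \eqref{nt} is unique, and $\|\hat u/(1-\epsilon)-w\|=O(\delta)$. Moreover:

(a) If $P/N^2\to0$, then $Z=(c+o(1))\,N^2/P$.

(b) If $P/N^2\to p_0\in(0,\infty]$, then $Z$ converges in distribution to a Poisson variable of mean $c/p_0$. In particular, $\PP\{Z=0\}\to e^{-c/p_0}$.

\noindent In the plain model, $c=2\pi\sqrt{2/(3\pi-6)}=4.80\ldots$
\end{theorem}

The constant does not depend on $\epsilon$. In the range of part (a), doubling the number of samples halves the number of removed weights, while raising the tolerance from $0.01$ to $0.99$ has no effect to leading order.

A negative shift of the intercept relaxes all the inequality constraints at once, so one might expect an intercept to restore pruning. However, such a shift uses up tolerance, and the $\ell_1$ norm gains more from spending that tolerance on uniform shrinkage. The term $-\mu b$ records this cost.

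\subsection{The Sparsest Feasible Point}

Let $Z_{\max}$ be the largest number of zeros of a feasible point of \eqref{nt}. It bounds the performance of any other objective, such as $\ell_0$ or reweighted $\ell_1$, under the same constraints.

\begin{theorem}\label{sparsest}
Consider the plain model in the Gaussian regime. If $P/N^{5/2}\to0$, then
\[
Z_{\max}=\big(2\pi^{1/3}+o(1)\big)\,N^{5/3}P^{-2/3}.
\]
If $P/N^{5/2}\to\infty$, then $Z_{\max}=0$ with high probability.
\end{theorem}

The upper bounds use only the linear inequalities in \eqref{nt}. They therefore apply to any given neuron in the joint or regularized layer programs of \cite{nettrim}, unless that neuron is set to zero entirely.

\subsection{General Inputs and Hidden Layers}

When $N$ is fixed, the loss of pruning needs neither Gaussian inputs nor random weights.

\begin{proposition}\label{general}
Consider the plain model with $N$, $\epsilon$ and $w$ fixed, where $w$ has no zero entry. Let the samples be i.i.d.\ copies of a vector $x$ with finite second moments, and write $Y=(w^\top x)^+$. The following hold almost surely as $P\to\infty$.

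(a) If the support of $x$ is $\R^N$, then $\hat u\to(1-\epsilon)w$. Thus $Z=0$ for all large $P$.

(b) If the support of $x$ is the nonnegative orthant and $w$ has entries of both signs, then for all large $P$ no negative weight is removed. If in addition
\begin{equation}\label{hidden}
\|w\|_1\,(\E[Yx])_i\ge\E Y^2\qquad\text{whenever }w_i>0,
\end{equation}
then the conclusion of (a) holds.
\end{proposition}

The input to the second layer has the support required in (b) whenever the network input has full support and the first-layer weight vectors are linearly independent. Suppose these vectors are orthonormal, the network input is standard Gaussian, and $w$ is uniform on the sphere. Then \eqref{hidden} holds with high probability as $N\to\infty$. Indeed, the entries of $x$ are independent and $Y$ is nondecreasing in the $i$-th one when $w_i>0$, so $(\E[Yx])_i\ge\E Y/\sqrt{2\pi}$. Given $w$, the variable $w^\top x$ has mean $O(1)$ and a fixed positive variance, and its fluctuation is asymptotically normal. Hence $\E Y^2/\E Y=O(1)$, whereas $\|w\|_1$ is of order $\sqrt N$.

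A standard argument gives a weaker restriction when $w$ has been trained on the same Gaussian samples. In the plain model, feasibility of $u$ implies that the wedge $\{x:w^\top x\le0<u^\top x\}$ contains no sample. Wedges have VC dimension $O(N)$, so with high probability every empty wedge has measure $O(\delta\log(1/\delta))$ \cite{blumer}. This measure is the angle between $u$ and $w$ divided by $2\pi$. The removed weights therefore have Euclidean norm $O(\delta\log(1/\delta))\|w\|$, simultaneously for all $w$ and all nonzero feasible $u$.

\section{Convex Analysis}\label{convexsec}

Rotating $X$ and $w$ together rotates the feasible set of \eqref{nt} and preserves its distribution. Thus Net-Trim minimizes the $\ell_1$ norm over a randomly rotated convex set. We will see that only a part of diameter $O(\delta)$ matters. The following theorem treats such sets in general.

\begin{theorem}\label{poisson}
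Let $e\in\R^N$ be a unit vector, let $\delta=\delta_N>0$ be any sequence tending to zero, and let $D=D_N\subset\R^N$ be nonempty compact convex sets in a centered ball of fixed radius. Let $R$ be uniform on the orthogonal group. Suppose that $\|\cdot\|_1$ almost surely has a unique minimizer $R(e+\delta\hat d)$ on $R(e+\delta D)$, and let $Z$ be its number of zeros. Suppose also that, for $\theta$ uniform on the unit sphere of $e^\perp$ and all $r$ near $r_0$,
\begin{equation}\label{width}
\E\max_{d\in D}\ \big[-(e+r\theta)^\top d\big]\longrightarrow F(r),
\end{equation}
where $F$ has a derivative $\omega>0$ at $r_0$. Put $\lambda=N\delta\omega/r_0$.

(a) If $\lambda\to\infty$, then $Z/\lambda\to1$.

(b) If $\lambda\to\lambda_0\in[0,\infty)$, then $Z$ converges in distribution to a Poisson variable of mean $\lambda_0$.

(c) If $\theta_R$ is the normalized projection of $R^\top\sign(Re)$ on $e^\perp$, then $-(e+r_0\theta_R)^\top\hat d\to F(r_0)$.
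\end{theorem}

The proof compares $D$ with its dilation by a factor $s$. The probability of having $k$ zeros is an integral of $k\times k$ minors of the Hessian of the support function. We never estimate these minors, and use only that dilation multiplies them by $s^k$. The remaining factors change by about $e^{-\lambda(s-1)}$. Since probabilities sum to one for both bodies, $\E s^Z$ must be about $e^{\lambda(s-1)}$.

To verify \eqref{width} for Net-Trim, we use the coordinates
\begin{equation}\label{coords}
(u,\beta)=a\,(w+\delta v,\ \beta_0-\delta b),\qquad a>0,\quad v\perp w .
\end{equation}
Let $\ell_p=-(w^\top x_p+\beta_0)$, which is nonnegative for $p\in\Omega^c$. The linear inequalities in \eqref{nt} then say that $(v,b)$ lies in the convex set
\[
\cV=\{(v,b):\ v\perp w,\ \ x_p^\top v-b\le\ell_p/\delta\ \text{ for all }p\in\Omega^c\}.
\]

\begin{lemma}\label{cell}
Let $X$ be Gaussian, $N\to\infty$ and $\delta\to0$. Let the unit vector $w$ and the compact set $T\subset w^\perp\times\R$ be independent of $X$, with $T$ bounded uniformly in $N$. For an independent standard Gaussian $h\in\R^N$, put
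\[
\Delta(T)=\min_{(v,b)\in T}\Big[J(\|v\|,b)^{1/2}+h^\top v/\sqrt N\Big].
\]
Fix $\eta>0$. If $\Delta(T)\ge\eta$ with high probability, then $T\cap\cV=\emptyset$ with high probability. If $T$ is convex and $\Delta(T)\le-\eta$ with high probability, then $T\cap\cV\ne\emptyset$ with high probability.
\end{lemma}

\section{A Convex Program That Keeps Pruning}\label{repairsec}

The loss of pruning is not a necessary price of convexity. In the plain model, consider
\begin{equation}\label{ml}
\min\ \|u\|_1\quad s.t.\quad
\mathcal L(u):=\sum_{p=1}^P\Big[\big((u^\top x_p)^+\big)^2-2y_p\,u^\top x_p+y_p^2\Big]\le\epsilon^2\|y\|^2 .
\end{equation}
The function $\mathcal L$ is convex and continuously differentiable. With $t=u^\top x_p$, its $p$-th term equals $(t^+-y_p)^2+2y_p(-t)^+$. This is at least $(t^+-y_p)^2$ and at most $(t-y_p)^2$, and it vanishes when $y_p=0$ and $t\le0$. Hence, for arbitrary data,
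\[
u\text{ is feasible for \eqref{nt}}\ \Longrightarrow\ u\text{ is feasible for \eqref{ml}}\ \Longrightarrow\ \|(X^\top u)^+-y\|\le\epsilon\|y\| .
\]
The network consistency bound for parallel Net-Trim \cite[Theorem 1]{nettrim} uses only the last inequality and the feasibility of $w$, so it remains valid for \eqref{ml}.

\begin{theorem}\label{repair}
Consider the plain model in the Gaussian regime with $\epsilon$ fixed. Let $\tau>\epsilon$ solve $\E\min(g^2,\tau^2)=\epsilon^2$. The fraction of zero entries of a solution of \eqref{ml} converges to $\PP\{|g|\le\tau\}$.
\end{theorem}

\section{Discussion and Conclusion}\label{concsec}

More samples help Net-Trim recover a sparse neuron, but they prevent it from pruning a dense one. The cause is that the inactive samples are given no tolerance. Program \eqref{ml} lets them share the error budget, and keeps both convexity and the error bound.

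These results do not conflict with the experiments in \cite{nettrim}, where the hidden features come from planar data or the sample size is at most comparable to the layer width. Our exact counts concern isotropic inputs, weights independent of the samples, and one neuron at a time. For hidden layers we have only treated the limit $P\to\infty$ with $N$ fixed. Whether the rate $N^2/P$ persists there is open, since the proof of Theorem \ref{poisson} depends on rotation invariance.

\section{Appendix: Proofs of the Main Results}

\subsection{Proof of Lemma \ref{scalar}}

The set $\cS$ is given by $f\le\sigma$, where $f(t,\sigma,b)$ is a positive multiple of $\|(tg_1+\sigma g_2-b)^+\|_{L^3}^{3/2}$. This function is convex, and positively homogeneous of degree $3/2$. For small $s>0$ the point $(s,s,0)$ satisfies $f<\sigma$ and has positive objective.

By homogeneity, a recession direction of $\cS$ has $f=0$, and hence $t=\sigma=0$ and $b\ge0$. The objective is negative on every nonzero such direction. This proves compactness and the existence of a positive maximum. It also shows that $(t,\sigma)\ne0$ at a maximizer.

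Two distinct maximizers would give distinct random variables $(tg_1+\sigma g_2-b)^+$. Since $\|\cdot\|_{L^3}^{3/2}$ is strictly convex and monotone on nonnegative variables, their midpoint would satisfy $f<\sigma$, and $t$ could be increased. So the maximizer is unique. As $f$ is even in $t$, we have $t_*\ge0$. The function $f$ is differentiable at the maximizer, and the Lagrange condition makes $r_0$ a multiple of $\partial_tf$. This derivative vanishes at $t=0$, so $t_*>0$.

In the plain model $J(\rho,0)=\rho^3/(3\pi)$. With $\rho^2=t^2+\sigma^2$, the constraint is the first inequality in
\begin{equation}\label{cubic}
t^2\le\rho^2-\frac{\rho^3}{3\pi}\le\frac{4\pi^2}{3}.
\end{equation}
The second is an equality exactly at $\rho=2\pi$. \qed

\subsection{Proof of Theorem \ref{main}}

Fix a unit vector $e$. The samples and weights have the same joint law as $(RX,Re)$, with $R$ uniform and independent of $X$. We therefore form the constraints of \eqref{nt} with $w=e$, and minimize $\|Ru\|_1$.

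\medskip\noindent\textbf{Step 1. Uniqueness and truncation.}
With high probability $\Omega^c\ne\emptyset$ and the quadratic constraint is strictly convex in $(u,\beta)$. Then $u=0$ is infeasible, because it forces $\beta\le0$. The midpoint of two distinct minimizers would satisfy the quadratic constraint strictly, and could be scaled down. Thus the minimizer is unique.

By Lemma \ref{scalar}, we can choose $K$ so that $t^2+\sigma^2<K^2$ and $|b|<K$ on the part of $\cS$ where $r_0t-\mu b\ge0$. Let
\[
B=\{(v,b):v\perp e,\ \|v\|\le K,\ |b|\le K\}.
\]
The \emph{truncated program} is \eqref{nt} with the extra constraint $(v,b)\in B$ in the coordinates \eqref{coords}. This constraint defines a convex cone, so the same argument gives a unique truncated minimizer.

\medskip\noindent\textbf{Step 2. The linear constraints.}
Let
\[
F(r)=\max\{rt-\mu b:\ (t,\sigma,b)\in\cS,\ t^2+\sigma^2\le K^2,\ |b|\le K\}.
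\]
The maximizer at $r_0$ is unique, so $F$ is differentiable there with $F'(r_0)=t_*$. Also $F(r_0)>0$.

Fix a unit vector $\theta\perp e$, and set $t=-\theta^\top v$ and $\sigma=\|v+t\theta\|$. For given $(t,\sigma)$, the minimum of $h^\top v/\sqrt N$ is $-\sigma+o(1)$, uniformly on bounded sets. Consequently, if $T\subset B$ is defined by restricting $(t,\sigma,b)$ to a fixed compact set, then $\Delta(T)$ converges to the minimum of $f-\sigma$ on that set, with $f$ as in the preceding proof.

For the part of $B$ where $rt-\mu b\ge F(r)+\eta$, this minimum is positive. For the convex part where $rt-\mu b\ge F(r)-\eta$, it is negative: move a maximizer slightly towards a point with $f<\sigma$. Lemma \ref{cell} gives
\begin{equation}\label{support}
\max_{(v,b)\in\cV\cap B}\big[-r\theta^\top v-\mu b\big]\longrightarrow F(r).
\end{equation}
By the choice of $K$, the same lemma shows that with high probability
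\begin{equation}\label{boundary}
-r_0\theta^\top v-\mu b<0\quad\text{for all }(v,b)\in\cV\cap B\text{ with }\|v\|=K\text{ or }|b|=K .
\end{equation}
By rotation invariance, both statements also hold for a random $\theta$ independent of $X$.

\medskip\noindent\textbf{Step 3. The quadratic constraint.}
Put $\xi=X_\Omega^\top v-b\one$. The constraint reads $\|a(y_\Omega+\delta\xi)-y_\Omega\|\le\epsilon\|y\|$. We have $\|X\|=O(\sqrt P)$, and $\|y\|^2/P$ tends to a positive constant. Given $y$, the projection of $Xy/\|y\|$ on $e^\perp$ is standard Gaussian, so its norm is $O(\sqrt N)$. Hence, uniformly on $B$,
\[
\|\xi\|=O(\|y\|),\qquad \bar\xi:=y_\Omega^\top\xi/\|y\|^2=-\mu b+o(1).
\]
Split $\xi$ into its parts parallel and orthogonal to $y_\Omega$, and let $\bar a=a(1+\delta\bar\xi)$. The constraint becomes
\[
(1-\bar a)^2+q\bar a^2\le\epsilon^2,\qquad 0\le q=q(v,b)=O(\delta^2).
\]
With high probability $q<\epsilon^2$ on $B$. The smallest solution then lies in $[1-\epsilon,1]$ and satisfies
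\[
0\le\bar a-(1-\epsilon)=\frac{q\bar a^2}{\epsilon+1-\bar a}\le\frac q\epsilon\,\bar a=o(\delta)\,\bar a .
\]
So the smallest admissible $a$ is a continuous function
\[
a(v,b)=(1-\epsilon)\big(1+\delta\mu b+o(\delta)\big).
\]

\medskip\noindent\textbf{Step 4. Applying Theorem \ref{poisson}.}
Define $D$ by letting $e+\delta D$ be the convex hull of the points $a(v,b)(e+\delta v)/(1-\epsilon)$, for $(v,b)\in\cV\cap B$. The set $(1-\epsilon)(e+\delta D)$ consists of feasible weights for the truncated program, and contains its minimizer for every $R$. By Step 3, $D$ is within Hausdorff distance $o(1)$ of
\[
\{\mu b\,e+v:\ (v,b)\in\cV\cap B\}.
\]
The maximum in \eqref{support} is bounded, so \eqref{width} holds in probability over $X$. It is also Lipschitz in $r$. Every subsequence thus has a further subsequence along which the hypotheses of Theorem \ref{poisson} hold almost surely. Applying that theorem conditionally on $X$, with $\lambda=N\delta t_*/r_0=cN^2/P$, proves (a) and (b) for the truncated program. The distance bound holds because $D$ is bounded.

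Finally, let $(\hat v,\hat b)$ be the coordinates of the truncated minimizer. Theorem \ref{poisson}(c) gives $-r_0\theta_R^\top\hat v-\mu\hat b\to F(r_0)>0$. Since $\theta_R$ is independent of $X$, \eqref{boundary} shows that the extra constraint is inactive with high probability. By convexity, the truncated minimizer then solves \eqref{nt}. \qed

\subsection{Proof of Theorem \ref{sparsest}}

Here $b=0$, and we regard $\cV$ as a subset of $w^\perp$. Since $10>3\pi$, we have $J(10,0)^{1/2}>10$. By Lemma \ref{cell}, with high probability $\cV$ misses the sphere $\|v\|=10$. As $\cV$ is convex and contains $0$, it lies inside this sphere.

Every nonzero $u$ with $X_{\Omega^c}^\top u\preceq0$ then has $w^\top u>0$. Indeed, negative multiples of $w$ violate the inequalities. For any other $u$ with $w^\top u\le0$, the segment from $w$ to $u$ would give points of $\cV$ of arbitrarily large norm. So every such $u$ is a positive multiple of $w+\delta v$ with $v\in\cV$. Conversely, each $w+\delta v$ with $v\in\cV$ is feasible, since its residual is $O(\delta)\|y\|$.

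If $P/N^{5/2}\to\infty$, then $\PP\{\min_i|w_i|\le10\delta\}=O(N^{3/2}\delta)\to0$. This proves the last assertion.

Now suppose $P/N^{5/2}\to0$, so that $k_*=2\pi^{1/3}N\delta^{2/3}$ tends to infinity and is $o(N)$. Fix $\gamma>0$ and let $k=\lceil\gamma k_*\rceil$. Let $W_k$ be the Euclidean norm of the $k$ entries of $w$ of smallest magnitude. For $j\to\infty$ with $j=o(N)$, the $j$-th smallest value of $\sqrt N|w_i|$ is $(1+o(1))\sqrt{\pi/2}\,j/N$. Summing, and using monotonicity in $j$, gives $W_k^2=(\pi/6+o(1))(k/N)^3$. Therefore
\begin{equation}\label{small}
W_k^2/\delta^2\longrightarrow\gamma^3\cdot4\pi^2/3 .
\end{equation}

For $\gamma>1$, let $T$ consist of the $v\perp w$ with $\|v\|\le10$ for which $w+\delta v$ vanishes on some set $A$ of size $k$. For such $v$, \eqref{cubic} and \eqref{small} give
\[
\|v_{A^c}\|^2\le\|v\|^2-W_k^2/\delta^2\le J(\|v\|,0)-(\gamma^3-1)\,4\pi^2/3+o(1).
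\]
Also $\max_{|A|=k}\|h_A\|^2=O(k\log(N/k))=o(N)$, so $h^\top v/\sqrt N\ge-\|v_{A^c}\|-o(1)$ uniformly on $T$. Thus $\Delta(T)$ is bounded below by a positive constant, and $Z_{\max}<k$ with high probability.

For $\gamma<1$, let $A$ index the $k$ smallest entries. Take the convex set
\[
T=\{v\perp w:\ v_A=-w_A/\delta,\ \|v\|\le2\pi\}.
\]
Let $\tilde h$ be the normalized projection of $h_{A^c}$ orthogonally to $w_{A^c}$. Choose the point of $T$ with
\[
v_{A^c}=\frac{W_k^2}{\delta}\,\frac{w_{A^c}}{\|w_{A^c}\|^2}-\sigma\tilde h,
\]
where $\sigma>0$ makes $\|v\|=2\pi$. The first term has norm $O(\delta)$. Hence $h^\top v/\sqrt N=-\sigma+o(1)$, and
\[
\sigma^2\to4\pi^2-\gamma^3\,4\pi^2/3>8\pi^2/3=J(2\pi,0).
\]
Lemma \ref{cell} gives $Z_{\max}\ge k$ with high probability. \qed

\subsection{Proof of Proposition \ref{general}}

Let $\Sigma=\E[xx^\top1_{\{w^\top x>0\}}]$, which is positive definite in both cases. Note that $\Sigma w=\E[Yx]$ and $w^\top\Sigma w=\E Y^2$. Let $I$ be the intersection of the support of $x$ with $\{w^\top x\le0\}$. Almost surely the inactive samples become dense in $I$.

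The point $(1-\epsilon)w$ is always feasible. So the solutions are bounded, and by the law of large numbers every limit point $u$ satisfies
\[
\|u\|_1\le(1-\epsilon)\|w\|_1,\qquad
(u-w)^\top\Sigma(u-w)\le\epsilon^2w^\top\Sigma w,\qquad
u^\top x\le0\ \text{ on }I.
\]
By the Cauchy--Schwarz inequality, the second condition implies
\begin{equation}\label{cs}
w^\top\Sigma u\ge(1-\epsilon)\,w^\top\Sigma w,
\end{equation}
with equality only for $u=(1-\epsilon)w$. The vector
\[
q=\|w\|_1\frac{\Sigma w}{w^\top\Sigma w}-\sign(w)
\]
is orthogonal to $w$. It lies in $I$ in case (a), and in case (b) when \eqref{hidden} holds. Then $q^\top u\le0$, so
\[
\|w\|_1\frac{w^\top\Sigma u}{w^\top\Sigma w}\le\sign(w)^\top u\le\|u\|_1\le(1-\epsilon)\|w\|_1 .
\]
This forces equality in \eqref{cs}.

In case (b) without \eqref{hidden}, Farkas' lemma gives $u\preceq sw$ for some $s\ge0$. The value $s=0$ contradicts \eqref{cs}, since $\Sigma w\succeq0$. Thus every limit point has $u_i<0$ whenever $w_i<0$, and so does $\hat u$ for all large $P$. \qed

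\subsection{Proof of Theorem \ref{poisson}}

Write $C=e+\delta D$, $w=Re$ and $\hat u=R(e+\delta\hat d)$. Let $\psi_0=\arctan r_0$, so that $\cos\psi_0=\sqrt{2/\pi}$. By optimality, there is a subgradient $z$ of $\|\cdot\|_1$ at $\hat u$ such that $\hat u$ minimizes $z^\top u$ on $RC$. Set $\nu=R^\top z/\|z\|$, and write
\[
\nu=\cos\varphi\;e+\sin\varphi\;\theta_\nu,\qquad \theta_\nu\perp e,\quad\|\theta_\nu\|=1,\quad \varphi\in[0,\pi].
\]

\medskip\noindent\textbf{Step 1. Locating the certificate.}
If $\hat u_i=0$ or $z_i\ne\sign(w_i)$, then $|w_i|\le|\hat u_i-w_i|$. Since $\|\hat u-w\|=O(\delta)$, the number of such indices is at most
\[
\#\{i:|w_i|\le\sqrt{\delta/N}\}+O(N\delta)=o(N).
\]
Thus $\|z-\sign(w)\|=o(\sqrt N)$. Together with $\|w\|_1/\sqrt N\to\cos\psi_0$, this gives
\[
\nu=\cos\psi_0\,(e+r_0\theta_R)+o(1).
\]
The vector $\theta_R$ is uniform on the sphere of $e^\perp$, by invariance of $R$ under rotations fixing $e$. The maximum in \eqref{width} is $O(1)$-Lipschitz in $\theta$. By concentration on the sphere, its value at $\theta_R$ converges to $F(r)$. Since $\hat d$ minimizes $\nu^\top d$ on $D$, we obtain
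\[
-(e+r_0\theta_R)^\top\hat d=F(r_0)+o(1),\qquad -(e+r\theta_R)^\top\hat d\le F(r)+o(1).
\]
The first relation is (c). Subtract it from the second, and let $r\to r_0$ from each side. We conclude that
\begin{equation}\label{typical}
Z/N\to0,\qquad\varphi\to\psi_0,\qquad-\theta_\nu^\top\hat d\to\omega .
\end{equation}

\medskip\noindent\textbf{Step 2. The density of the certificate.}
Until Step 6, assume that $D$ is \emph{smooth}: its support function is $C^\infty$ away from the origin, with Hessian of rank $N-1$. For $z\ne0$, let $u(z)=e+\delta d(z)$ be the minimizer of $z^\top u$ on $C$, and let $H(z)=-\nabla u(z)$. The matrix $H(z)$ is positive semidefinite, has kernel $\R z$, and is homogeneous of degree $-1$. The certificate is now unique. Let $\zeta\in[-1,1]^Z$ be its restriction to the zeros of $\hat u$.

For a unit vector $\nu$, define the angle $\psi$ and the unit vector $m\perp\nu$ by
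\[
u(\nu)/\|u(\nu)\|=\cos\psi\;\nu+\sin\psi\;m .
\]
Expanding $\cos\psi$ in $\delta$ gives, uniformly for $\varphi$ near $\psi_0$,
\begin{equation}\label{angle}
\psi=\varphi-\delta\,\theta_\nu^\top d(\nu)+O(\delta^2).
\end{equation}
For $k\ge1$ and $\zeta\in\R^k$, put $n=N-k$ and
\[
\tan\chi=\frac{\|\zeta\|}{\sqrt n},\qquad
\kappa=\cot^2\psi\,\tan^2\chi,\qquad
\cos\tilde\psi=\frac{\cos\psi}{\cos\chi},
\]
\[
\Lambda=\frac{\kappa(n-1)}{k(1-\kappa)},\qquad M=I+(\Lambda-1)mm^\top .
\]
Among the unit vectors of $\R^n$ at angle $\vartheta$ from $\one$, let $\alpha_n(\vartheta)$ be the proportion in the positive orthant. The orthant is convex and contains $\one$, so $\alpha_n$ is nonincreasing. Let $\cE_k(\cdot)$ be the sum of the principal $k\times k$ minors of a matrix. For positive semidefinite $H$ and $M$, we have $\cE_k(HM)=\cE_k(H^{1/2}MH^{1/2})$, which is monotone in $M$ for the semidefinite order. When $k=0$ there is no $\zeta$, and we set $\chi=\kappa=0$ and $\cE_0=1$.

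We work in the region
\begin{equation}\label{region}
k\le N/100,\qquad|\psi-\psi_0|<1/100,
\end{equation}
where $1\le\cot^2\psi\le2$. We claim that there the triple $(Z,\nu,\zeta)$ has the density
\begin{equation}\label{density}
f(k,\nu,\zeta)=c_{N,k}\,\frac{\cos^{k+1}\chi\;(1-\kappa)^{(n-1)/2}}{(\|u(\nu)\|\sin\psi)^k}\;\alpha_n(\tilde\psi)\;\cE_k\big(H(\nu)M\big),
\end{equation}
with respect to counting measure, uniform measure on the sphere, and Lebesgue measure on $[-1,1]^k$. The constant $c_{N,k}$ does not depend on $C$.

By invariance under signed permutations, it suffices to consider minimizers that are positive on $S=\{1,\dots,n\}$ and zero on $A=S^c$. For $\zeta\in\R^k$, put $z=(\one,\zeta)$ and $U(\zeta)=Ru(R^\top z)$. The minimizer has the required form exactly when $U(\zeta)_A=0$ and $U(\zeta)_S\succ0$ for some $\zeta\in[-1,1]^k$.

The map $\zeta\mapsto U(\zeta)_A$ has derivative $-Q(\zeta)$, where $Q(\zeta)=(RH(R^\top z)R^\top)_{A,A}$ is positive definite. It is therefore a diffeomorphism onto an open set. Let $\Xi$ be a continuous function of $(\zeta,\nu,U)$, where $\nu=R^\top z/\|z\|$, with compact support in the set where $U_S\succ0$, $\kappa<1$ and \eqref{region} holds. A change of variables and Fubini's theorem give, for almost every $x\in\R^k$,
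\begin{equation}\label{kr}
\E\sum_{\zeta:\,U(\zeta)_A=x}\Xi
=\int_{\R^k}\E_\nu\Big[p_{\zeta,\nu}(x)\;\E\big(\Xi\det Q(\zeta)\,\big|\,\nu,\ U(\zeta)_A=x\big)\Big]\,d\zeta .
\end{equation}
Here $\nu$ is uniform, and $p_{\zeta,\nu}$ is the conditional density of $U(\zeta)_A$ given $\nu$. The sum on the left has at most one term and is continuous in $x$, so its expectation is continuous. The description that follows shows that the right side is continuous near $x=0$. Hence \eqref{kr} holds at $x=0$.

Given $\nu$, the vector $\Theta=Rm$ is uniform on the unit sphere of $z^\perp$. Given also $\Theta$, the map $R$ is uniform on $\{\nu,m\}^\perp$. Choose an orthonormal basis $a_1,\dots,a_k$ of $\R^A$ with $a_1$ along $\zeta$. Write $a_1=\sin\chi\,z/\|z\|+\cos\chi\,\tilde a_1$, so that $\tilde a_1,a_2,\dots,a_k$ are orthonormal in $z^\perp$. Then
\[
\frac{a_1^\top U}{\|u(\nu)\|}=\cos\psi\sin\chi+\sin\psi\cos\chi\;\tilde a_1^\top\Theta,\qquad
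\frac{a_j^\top U}{\|u(\nu)\|}=\sin\psi\;a_j^\top\Theta\quad(j\ge2).
\]
Thus $U_A=0$ means that $\tilde a_1^\top\Theta=-\sqrt\kappa$ and $a_j^\top\Theta=0$ for $j\ge2$. We now evaluate the three factors in \eqref{kr}.

First, $k$ coordinates of a uniform unit vector in $\R^{N-1}$ have density proportional to $(1-\|\cdot\|^2)^{(n-3)/2}$. Up to a constant depending on $N$ and $k$,
\[
p_{\zeta,\nu}(0)=\frac{(1-\kappa)^{(n-3)/2}}{\cos\chi\,(\|u(\nu)\|\sin\psi)^k}.
\]

Second, given $U_A=0$, the remaining component of $\Theta$ has a uniform direction in $\R^S\cap\one^\perp$. Since $z^\top U=\one^\top U_S$, the angle between $U_S$ and $\one$ is $\tilde\psi$. So $U_S\succ0$ has conditional probability $\alpha_n(\tilde\psi)$.

Third, given such a $\Theta$, we have $R^\top\tilde a_1=-\sqrt\kappa\,m+\sqrt{1-\kappa}\,b_1$ and $R^\top a_j=b_j$ for $j\ge2$, where $(b_1,\dots,b_k)$ is a uniform orthonormal frame in $\{\nu,m\}^\perp$. Because $H(\nu)\nu=0$, the determinant of $Q$ is $\|z\|^{-k}\cos^2\chi$ times the determinant of the compression of $H(\nu)$ to these $k$ vectors. In an orthonormal basis containing $\nu$ and $m$, let $\Sigma_1$ be the sum of the principal $k\times k$ minors of $H(\nu)$ that involve $m$, and $\Sigma_0$ the sum of the others. The symmetry $b_1\mapsto-b_1$ removes the cross term, so the compression has expected determinant
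\[
\frac{(1-\kappa)\Sigma_0}{\binom{N-2}{k}}+\frac{\kappa\,\Sigma_1}{\binom{N-2}{k-1}}
=\frac{1-\kappa}{\binom{N-2}{k}}\,(\Sigma_0+\Lambda\Sigma_1)
=\frac{1-\kappa}{\binom{N-2}{k}}\;\cE_k\big(H(\nu)M\big).
\]
This does not depend on $\Theta$. Multiplying the three factors and using $\|z\|=\sqrt n/\cos\chi$ proves \eqref{density}. For $k=0$ only the second factor is present.

\medskip\noindent\textbf{Step 3. Small values of $\zeta$ are rare.}
Fix $k\ge1$ and $\nu$ satisfying \eqref{region}. On the cube, $\tan^2\chi\le k/n$ and $\kappa\le2k/n$. The numerator of the fraction in \eqref{density} therefore lies between $\exp(-c_1k)$ and $1$, for an absolute constant $c_1$. The last two factors of \eqref{density} are nondecreasing functions of $\|\zeta\|$. Hence the conditional probability of a centered ball is at most $\exp(c_1k)$ times its volume divided by $2^k$. This gives
\[
\PP\big\{\|\zeta\|^2<k\sqrt\delta\ \big|\ Z=k,\ \nu\big\}\le(c_2\,\delta^{1/4})^k .
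\]
Let $\cG$ be the set of triples $(k,\nu,\zeta)$ with
\[
k\le\iota N,\qquad|\varphi-\psi_0|\le\iota,\qquad|\theta_\nu^\top d(\nu)+\omega|\le\iota,\qquad\|\zeta\|^2\ge k\sqrt\delta .
\]
By \eqref{typical} and \eqref{angle}, $\cG$ has probability tending to one if $\iota=\iota_N\to0$ slowly enough.

\medskip\noindent\textbf{Step 4. Comparison with a dilated body.}
Fix $s>0$ and $\eta\ne0$, and set
\[
\gamma=\frac{\omega\,(\eta+1-s)}{\sin\psi_0\cos\psi_0},\qquad L=I+\gamma\delta\,ee^\top,\qquad D'=sLD .
\]
The small stretch $L$ nearly cancels the change of $\psi$ caused by the dilation. This lets us use the monotonicity of $\alpha_n$ in place of an estimate for it.

The body $D'$ is smooth and satisfies \eqref{width} with $sF$ in place of $F$. Map $\nu$ to $\nu'=L^{-1}\nu/\|L^{-1}\nu\|$, keeping $k$ and $\zeta$ fixed. Primes denote the quantities for $D'$ at $(k,\nu',\zeta)$. From the definitions,
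\[
\theta_{\nu'}=\theta_\nu,\qquad\tan\varphi'=(1+\gamma\delta)\tan\varphi,\qquad
d'=sLd,\qquad H'=s\|L^{-1}\nu\|\,LHL .
\]
Let $\cG'$ be the image of $\cG$. Steps 1 and 3, applied to $D'$, show that its probability $\PP'(\cG')$ in the problem for $D'$ also tends to one if $\iota\to0$ slowly enough.

The following estimates are deterministic and uniform on $\cG$. By \eqref{angle},
\[
\psi'-\psi=\delta\big[\gamma\sin\varphi\cos\varphi-(s-1)\theta_\nu^\top d+O(\delta)\big]=\delta\,(\omega\eta+o(1)).
\]
Thus $\alpha_n(\tilde\psi')\ge\alpha_n(\tilde\psi)$ if $\eta<0$, and the reverse holds if $\eta>0$.

The quantities $\|u(\nu)\|$, $\sin\psi$, $\kappa$ and $\Lambda$ change by factors $1+O(\delta)$, and $\|m'-m\|=O(\delta)$. Since $n\kappa\le2k$, the fraction in \eqref{density} changes by a factor $\exp(O(k\delta))$. For $k\ge1$ we have $\sqrt\delta/2\le\Lambda\le3$. Hence $M\succeq(\sqrt\delta/2)I$ and $\|LM'L-M\|=O(\delta)$, which gives
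\[
(1-O(\sqrt\delta))\,M\preceq LM'L\preceq(1+O(\sqrt\delta))\,M .
\]
It follows that
\[
\cE_k(H'M')=(s\|L^{-1}\nu\|)^k\,\cE_k(HLM'L)=s^k\exp\big(O(k\sqrt\delta)\big)\,\cE_k(HM).
\]
Finally, the Jacobian of $\nu\mapsto\nu'$ on the sphere is
\[
\frac{\det L^{-1}}{\|L^{-1}\nu\|^N}
=\exp\big(N\gamma\delta\cos^2\varphi+O(N\delta^2+\delta)\big)
=\exp\big(\lambda(\eta+1-s+o(1))\big).
\]
Integrating \eqref{density} for $D'$ over $\cG'$ and changing variables, we obtain
\begin{align}
\E\big[1_{\cG}\,(s-o(1))^Z\big]&\le\PP'(\cG')\exp\big(\lambda(s-1-\eta+o(1))\big)&&\text{if }\eta<0,\label{upper}\\
\E\big[1_{\cG}\,(s+o(1))^Z\big]&\ge\PP'(\cG')\exp\big(\lambda(s-1-\eta+o(1))\big)&&\text{if }\eta>0,\label{lower}
\end{align}
where the $o(1)$ terms are deterministic.

\medskip\noindent\textbf{Step 5. The limit laws.}
Suppose $\lambda\to\infty$ and $s\ne1$. Consider the event $Z\ge s\lambda$ if $s>1$, or $Z\le s\lambda$ if $s<1$. By \eqref{upper} and Markov's inequality, its intersection with $\cG$ has probability at most
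\[
\exp\big(\lambda(s-1-s\log s+|\eta|+o(1))\big).
\]
This tends to zero for small $|\eta|$, which proves (a).

Suppose $\lambda\to\lambda_0<\infty$ and $0<s<1$. Then $(s+o(1))^k-s^k\to0$ uniformly in $k$. Letting $N\to\infty$ and then $\eta\to0$ in \eqref{upper} and \eqref{lower} gives $\E s^Z\to\exp(\lambda_0(s-1))$. This proves (b).

\medskip\noindent\textbf{Step 6. Removing smoothness.}
Fix $N$. There are smooth bodies $D_j\to D$ in Hausdorff distance: smooth the support function \cite[Theorem 3.4.1]{schneider} and add a small ball. By uniqueness, their minimizers $\hat u_j$ converge almost surely to $\hat u$. Let $Z_j$ count the zeros of $\hat u_j$.

The counting argument in Step 1 gives an event $\mathcal A$, depending only on $w$ and with probability tending to one as $N\to\infty$, with the following property. On $\mathcal A$, for every $D_j$ within distance $1$ of $D$, the vector $\hat u_j$ has $n\ge N/2$ nonzero entries, and its angle $\tilde\psi$ to its own sign vector satisfies $0.7\le\cos\tilde\psi\le0.9$.

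Rotations of $\R^S$ that fix $\one$ preserve the equation $U_A=0$ of Step 2. So, given its support, its signs and $\tilde\psi$, the direction of $\hat u_j$ is uniform on the part of a sphere that lies in an orthant. In the range just described, that sphere has radius at least $0.4$, and the part has relative measure at least $\alpha_n(\arccos0.7)>0$. Consequently, for fixed $N$,
\[
\lim_{x\downarrow0}\ \sup_j\ \PP\big\{\mathcal A,\ \hat u_j\text{ has an entry of magnitude in }(0,x)\big\}=0 .
\]
Once $\hat u_j$ is close to $\hat u$, the relation $Z_j\ne Z$ requires a nonzero entry of $\hat u_j$ of magnitude at most $\|\hat u_j-\hat u\|$. Hence $\PP\{\mathcal A,\ Z_j\ne Z\}\to0$ as $j\to\infty$.

Choose $j=j(N)$ so that this probability and the Hausdorff distance are at most $1/N$. The bodies $D_{j(N)}$ satisfy \eqref{width} with the same $F$, and $Z_{j(N)}=Z$ with high probability. Steps 2--5 apply to them and complete the proof. \qed

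\subsection{Proof of Lemma \ref{cell}}

We use the Gaussian min-max theorem \cite{gordon,toh}, in the form with additional variables given in \cite{mm}. Let $T$ and $T'$ be compact and let $\Psi$ be continuous. Let $G$, $\mathbf g$ and $h$ be independent, with i.i.d.\ standard normal entries. Put
\begin{align*}
\Phi&=\min_{(v,b)\in T}\max_{q\in T'}\ q^\top Gv+\Psi(v,b,q),\\
\Phi'&=\min_{(v,b)\in T}\max_{q\in T'}\ \|v\|\,\mathbf g^\top q+\|q\|\,h^\top v+\Psi(v,b,q).
\end{align*}
Then $\PP\{\Phi\le x\}\le2\PP\{\Phi'\le x\}$ for every $x$. If both sets are convex, and $\Psi$ is convex in $(v,b)$ and concave in $q$, then also $\PP\{\Phi\ge x\}\le2\PP\{\Phi'\ge x\}$.

Condition on $w$, $T$ and $X^\top w$. The projections on $w^\perp$ of the inactive samples are the rows of a standard Gaussian matrix $G$. Take
\[
T'=\{q\succeq0:\|q\|\le1\},\qquad\Psi=-q^\top(b\one+\ell_{\Omega^c}/\delta).
\]
Then $\Phi\ge0$, with equality exactly when $T$ meets $\cV$.

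Let $\xi=\|v\|\mathbf g-b\one-\ell_{\Omega^c}/\delta$. The inner maximum in $\Phi'$ is at most $(\|\xi^+\|+h^\top v)^+$, with equality if $\xi^+\ne0$. If $\xi^+=0$, take $q$ to be the coordinate vector at the smallest $\ell_p$, for which $\ell_p/\delta=O(1/N)$. This choice loses only $O(1)$, uniformly on $T$.

The variable $\ell_p$ has density $(2\pi)^{-1/2}\exp(-(x+\beta_0)^2/2)$. Since $P\delta=N$,
\[
\E\,\frac1N\sum_{p\in\Omega^c}\big((\rho g_p-b-\ell_p/\delta)^+\big)^2
=\int_0^\infty\E\big((\rho g-b-x)^+\big)^2\,\frac{e^{-(\delta x+\beta_0)^2/2}}{\sqrt{2\pi}}\,dx
\longrightarrow J(\rho,b).
\]
The same computation with fourth powers bounds the variance of this normalized sum by $O(1/N)$. The sum is convex in $(\rho,b)$, so it converges uniformly on compact sets. Thus $\|\xi^+\|/\sqrt N=J(\|v\|,b)^{1/2}+o(1)$ uniformly on $T$.

It follows that $\Phi'>0$ with high probability in the first case of the lemma, and $\Phi'=0$ with high probability in the second. Apply the first comparison with $x=0$, and the second with $x\downarrow0$. \qed

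\subsection{Proof of Theorem \ref{repair}}

For unit vectors $u$ and $u'$, the average $\frac2P\sum_p(u'^\top x_p)(u^\top x_p)^+$ has mean $u^\top u'$ and subexponential terms. It is Lipschitz in each vector with constant $2\|X\|^2/P=O(1)$. Bernstein's inequality on a net of any fixed mesh, together with $P/N\to\infty$, gives
\[
\sup_{\|u\|=1}\Big\|\frac2P\sum_px_p(u^\top x_p)^+-u\Big\|\longrightarrow0 .
\]
By homogeneity and $\mathcal L(w)=0$, uniformly for $\|u\|\le3$,
\[
\nabla\mathcal L(u)/P=u-w+o(1),\qquad\mathcal L(u)/P=\tfrac12\|u-w\|^2+o(1).
\]
Also $\|y\|^2/P\to1/2$. The feasible set is convex and contains $w$, so it lies within distance $\epsilon+o(1)$ of $w$. Since $0$ is infeasible, the constraint is active at a solution $\hat u$. Hence $\|\hat u-w\|\to\epsilon$.

The point $w$ is strictly feasible. The optimality conditions therefore give $\hat\tau>0$ and a subgradient $z$ of $\|\cdot\|_1$ at $\hat u$ with $\nabla\mathcal L(\hat u)/P=-\hat\tau z$. Put $\tilde w=\hat u+\hat\tau z$. Then $\|\tilde w-w\|\to0$, and $\hat u$ is the soft thresholding of $\tilde w$ at level $\hat\tau$. In particular,
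\[
\sum_i\min(\tilde w_i^2,\hat\tau^2)=\|\tilde w-\hat u\|^2\longrightarrow\epsilon^2 .
\]
The empirical distribution of the entries of $\sqrt N\tilde w$ converges to the standard normal law, together with its second moment. Since $\E\min(g^2,x^2)$ is strictly increasing in $x>0$, we get $\sqrt N\hat\tau\to\tau$. The zeros of $\hat u$ are the indices with $|\tilde w_i|\le\hat\tau$, so their fraction converges to $\PP\{|g|\le\tau\}$. \qed

\begin{thebibliography}{99}
\bibitem{nettrim} A. Aghasi, A. Abdi, N. Nguyen and J. Romberg. Net-Trim: Convex pruning of deep neural networks with performance guarantee. arXiv:1611.05162, 2016.
\bibitem{fast} A. Aghasi, A. Abdi and J. Romberg. Fast convex pruning of deep neural networks. \emph{SIAM J. Math. Data Sci.}, 2020. arXiv:1806.06457.
\bibitem{locoprop} E. Amid, R. Anil and M. Warmuth. LocoProp: Enhancing BackProp via local loss optimization. arXiv:2106.06199, 2021.
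\bibitem{ahw} P. Auer, M. Herbster and M. Warmuth. Exponentially many local minima for single neurons. \emph{NIPS}, 1995.
\bibitem{aw} J.-M. Aza\"{\i}s and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{blumer} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.
\bibitem{engel} A. Engel and C. Van den Broeck. Systems that can learn from examples: Replica calculation of uniform convergence bounds for perceptrons. \emph{Phys. Rev. Lett.}, 71, 1993.
\bibitem{firey} W. J. Firey. Kinematic measures for sets of support figures. \emph{Mathematika}, 21, 1974.
\bibitem{gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, Springer, 1988.
\bibitem{koyuncu} E. Koyuncu. Theoretical guarantees for one-shot magnitude pruning and compute-adaptive early exit. arXiv:2609.12337, 2026.
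\bibitem{lybrand} E. Lybrand, A. Ma and R. Saab. On the number of faces and radii of cells induced by Gaussian spherical tessellations. arXiv:2108.13523, 2021.
\bibitem{mm} L. Miolane and A. Montanari. The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.}, 49, 2021.
\bibitem{pitas} K. Pitas, M. Davies and P. Vandergheynst. Revisiting hard thresholding for DNN pruning. arXiv:1905.08793, 2019.
\bibitem{schneider} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.
\bibitem{toh} C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. \emph{COLT}, 2015.
\end{thebibliography}

\end{document}
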